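\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ehs}{EHS\textsuperscript{+}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\tr}{\mathrm{g}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\Cg}{\mathrm{Cg}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\In}{\mathit{In}}
\newcommand{\can}{\mathrm{can}}

\begin{document}
\title{Model Checking Epistemic Halpern--Shoham Logic with Common
Knowledge: Two Dichotomies for Constraint-Defined Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic \ehs{} of Lomuscio and Michaliszyn has interval modalities,
knowledge, common knowledge, and propositions given by regular
expressions. Model checking its $A\bar BLN$ fragment was claimed to be
decidable, but common knowledge makes this false on unrestricted systems.
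We find the exact boundary of decidability, for the whole logic, among the
classes of systems given by a finite constraint language $\Delta$. In such
a system the transitions are defined by a primitive positive formula over
$\Delta$ and constants, and each agent observes some of the variables.
Model checking is decidable if and only if $\Delta$ has Gumm polymorphisms.
For systems with a self-loop at the initial configuration, it is decidable
if and only if $\Delta$ has an idempotent Taylor polymorphism. The
decidable cases are \Tower{}-complete, and the others are equivalent to
true arithmetic. The same two boundaries apply to every fragment with the
epistemic modalities and some temporal modality other than $B$, $D$, $E$.
The main step is a proof that these polymorphisms make the common knowledge
relation regular.
\end{abstract}

\section{Introduction}

A model checker decides whether a system meets a logical specification.
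Some specifications concern stretches of a computation, such as the whole
of a transaction, and are best evaluated on intervals. The logic HS of
Halpern and Shoham~\cite{HS91} does this with a modality for each relative
position of two intervals: $A$, $B$, $D$, $E$, $L$, $O$ and their converses.

\textbf{The logic \ehs{}.}
Lomuscio and Michaliszyn added to HS the knowledge operators $K_i$ and the
common knowledge operators $C_\Gamma$~\cite{LM13,LM14}. In~\cite{LM15} they
let regular expressions determine which intervals satisfy a proposition,
and called the result \ehs{}. They proved that model checking its $BDE$
fragment is \textsc{PSpace}-complete. A formula of that fragment never
looks at an interval longer than the given one. Their main
theorem~\cite[Theorem~3]{LM15} concerns formulas that do: it asserts that
the $A\bar BLN$ fragment, where $N$ is a next-interval modality, is
decidable in non-elementary time.

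This assertion needs a restriction. Its proof assumes that two
epistemically related intervals stay related when they are extended by
related states \cite[Lemma~4, Case~1]{LM15}. That is true for one agent.
For common knowledge, the chain of intervals linking the two may have no
suitable extension, and Theorem~\ref{t:main} below shows that the gap cannot
be closed. We therefore ask on which systems common knowledge can be
verified over unbounded intervals, and with which temporal modalities.

\textbf{Contribution.}
We classify systems by the constraints used to write their transitions.
Fix a finite set $\Delta$ of relations on a finite domain with at least two
elements. In a \emph{$\Delta$-system} each agent observes some variables,
and the transition relation is an existentially quantified conjunction of
constraints from $\Delta$, equalities and constants. The system is
\emph{idling} if its initial configuration has a self-loop. We determine
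the complexity of model checking full \ehs{} for every $\Delta$, in terms
of the idempotent polymorphisms of $\Delta$.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Polymorphisms of $\Delta$ & $\Delta$-systems & Idling $\Delta$-systems\\
\hline
Gumm & \Tower{}-complete & \Tower{}-complete\\
Taylor but not Gumm & undecidable & \Tower{}-complete\\
not Taylor & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The table is the same for every fragment that has the epistemic modalities
and a temporal modality other than $B$, $D$, $E$. So whenever the assertion
of~\cite{LM15} holds on one of these classes, it extends from four temporal
modalities to all fourteen, including $O$ and the backward ones, and its
non-elementary bound is unavoidable. Linear equations and two-literal
clauses fall in the first row. Horn clauses with three literals fall in the
second.

The positive results rest on a theorem about arbitrary interpreted systems.
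Suppose that a Taylor operation on the reachable configurations preserves
the transitions and the observations of a group. Then a finite automaton
recognises the common knowledge relation of that group, although the
linking chains may be arbitrarily long.

\textbf{Related work.}
Bozzelli et al.~\cite{BMMP20} proved decidability for full HS with regular
expressions and no epistemic operators, under a state-based semantics.
Michaliszyn and Witkowski~\cite{MW19} state decidability for epistemic HS
with regular expressions, by a reduction to monadic second-order logic on
trees. By Theorem~\ref{t:main}, no such result can cover the operator
$C_\Gamma$ of~\cite{LM15} on all systems. We claim no novelty for
decidability in the absence of $C_\Gamma$.

Knowledge on intervals resembles synchronous perfect recall. In that
setting van der Meyden and Shilov~\cite{MS99} proved that model checking
linear time with common knowledge is undecidable, so undecidability on
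unrestricted systems is to be expected. What is new here is the location of
the boundary. Without common knowledge, the complexity of the point-based
logics was settled in~\cite{BMM19}. Other decidability results for perfect
recall assume public actions~\cite{BLMR17}, or restrict fixed points so as
to exclude common knowledge~\cite{BDE12}. Evaluating epistemic formulas
through regular relations is a standard method; see, e.g.,~\cite{DPS18}.

Classification by constraint languages goes back to Schaefer~\cite{Sch78}.
The Taylor condition is the tractability criterion for constraint
satisfaction with constants~\cite{BJK05,Bul17,Zhu20}, although we do not use
that theorem. Our algebraic tools are tame congruence theory~\cite{HM88} and
the characterisations of congruence modularity by Day~\cite{Day69} and
Gumm~\cite{Gum81}. Lemma~\ref{l:gumm} adapts a chain-shortening argument of
Gumm and Tschantz~\cite{Tsc85}. Lemma~\ref{l:switch} is a form of the
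pentagon construction of~\cite{BCV13,Opr18}.

\section{Interpreted systems and constraint languages}

We first fix notation for the systems of~\cite{LM15}.

\begin{definition}
An \emph{interpreted system with regular labelling} (ISRL) has agents
$0,\dots,m$, where $0$ is the environment. Agent $i$ has finite sets $L_i$
of local states and $ACT_i$ of actions, an initial local state, a protocol
$P_i:L_i\to 2^{ACT_i}$, and a relation
$t_i\subseteq L_i\times\prod_j ACT_j\times L_i$. The \emph{configurations}
are the elements of $G=\prod_i L_i$. A \emph{labelling} $\lambda$ gives a
regular expression over $G$ for each of finitely many propositions.
\end{definition}

Let $g_0$ be the initial configuration. Write $T(g,g')$ if some joint
action, allowed at $g$ by all protocols, takes each component of $g$ to the
corresponding component of $g'$. Write $g\sim_i g'$ if the $i$th components
agree. Let $\Reach$ be the set of configurations reachable from $g_0$.

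A \emph{state} is a finite $T$-path from $g_0$. The states form a tree under
the proper prefix order $\prec$, with root $s_0=g_0$. For $s\preceq t$, the
\emph{interval} $I=[s,t]$ is the sequence of states from $s$ to $t$. Its
\emph{trace} $\tr(I)\in G^+$ lists their last configurations. Thus the
traces are exactly the finite $T$-paths that start in $\Reach$.

A \emph{constraint language} is a finite set $\Delta$ of relations on a
finite domain $\Omega$ with $|\Omega|\ge2$. A \emph{primitive positive
formula} (pp-formula) over $\Delta$ is built by conjunction and existential
quantification from atoms $R(v_1,\dots,v_k)$ with $R\in\Delta$, atoms
$v_1=v_2$, and atoms $v=\omega$ with $\omega\in\Omega$. Note that constants
are always available.

\begin{definition}
A \emph{$\Delta$-system} consists of a finite set $V$ of variables, an
initial assignment $g_0\in\Omega^V$, a pp-formula $\tau(V,V')$ over
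$\Delta$, sets $V_1,\dots,V_m\subseteq V$ of observed variables, and a
labelling by regular expressions over $\Omega^V$. It is \emph{idling} if
$\tau(g_0,g_0)$ holds.
\end{definition}

A $\Delta$-system is an ISRL in the following way. Put $V_0=V$ and
$L_i=\Omega^{V_i}$. In local state $g$, the environment chooses as its
action any $g'$ with $\tau(g,g')$. The other agents have one action each,
and every agent $i$ moves to $g'|_{V_i}$. We identify $g\in\Omega^V$ with
the configuration $(g|_{V_0},\dots,g|_{V_m})$. Then
$\Reach\subseteq\Omega^V$, and on $\Omega^V$ the relation $T$ is defined by
$\tau$. The labelling is not restricted by $\Delta$.

\begin{example}\label{e:mail}
Here is a version of the electronic mail game~\cite{Rub89}. Let
$\Omega=\{0,1\}$ and $\Delta=\{\le\}$. Agent~1 observes $a$, which says that
this round's message has arrived. Agent~2 observes $b$, which says that the
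reply has arrived. Initially $a=b=1$, and $\tau$ is
$a'\le b\wedge b'\le a'$. A trace of length $n$ is a sequence
$a_0\ge b_0\ge\dots\ge a_{n-1}\ge b_{n-1}$, so it is determined by its
number $j\in\{0,\dots,2n\}$ of ones. Agent~1 learns $\lceil j/2\rceil$ and
agent~2 learns $\lfloor j/2\rfloor$.
\end{example}

\section{The logic \ehs{}}

For $I=[s,t]$ and $J=[s',t']$, the relation $I\,R_X\,J$ is defined by
\[
\begin{array}{l@{\ }l@{\qquad}l@{\ }l}
A: & t=s', & L: & t\prec s',\\
B: & s=s'\text{ and }t'\prec t, & O: & s\prec s'\prec t\prec t',\\
D: & s\prec s'\text{ and }t'\prec t, & N: & s'\text{ is a child of }t,\\
E: & s\prec s'\text{ and }t'=t,
\end{array}
\]
and $R_{\bar X}$ is the converse of $R_X$. Let $\mathbb{HS}$ be the set of
these fourteen names. Our proofs also apply if $O$ requires only
$s\prec s'$ and $t\prec t'$, as in~\cite{LM15}.

Two traces are related by $\sim_i$ if they have equal length and are related
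letter by letter. For a nonempty group $\Gamma$ of agents, $\sim_\Gamma$ is
the transitive closure of $\bigcup_{i\in\Gamma}\sim_i$ on the set of traces.
Intervals are related by $\sim_i$ or $\sim_\Gamma$ when their traces are.

\begin{definition}
The formulas of \ehs{} are generated by
\[
\varphi::=pi\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi
\mid C_\Gamma\varphi\mid\dia X\varphi\qquad(X\in\mathbb{HS}).
\]
An interval $I$ satisfies $pi$ if it has one state, and satisfies a
proposition $p$ if $\tr(I)$ matches $\lambda(p)$. It satisfies $K_i\varphi$
if every $J\sim_i I$ satisfies $\varphi$, and $C_\Gamma\varphi$ if every
$J\sim_\Gamma I$ does. It satisfies $\dia X\varphi$ if some $J$ with
$I\,R_X\,J$ satisfies $\varphi$. The Boolean connectives are classical.
\end{definition}

We write $\hat K_i$, $\hat C_\Gamma$ and $[X]$ for the dual modalities. For
$\mathcal H\subseteq\mathbb{HS}$, the \emph{$\mathcal H$ fragment} allows
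$\dia X$ only for $X\in\mathcal H$, and keeps all $K_i$ and $C_\Gamma$.

In Example~\ref{e:mail}, the relations $\sim_1$ and $\sim_2$ arrange the
traces of length $n$ in a path with $2n$ edges. Even there,
$\sim_{\{1,2\}}$ is not a bounded iterate of ${\sim_1}\cup{\sim_2}$.

\section{Regularity of common knowledge}\label{s:reg}

A relation between words of equal length is \emph{regular} if it is a
regular language over the product alphabet. We give two conditions under
which $\sim_\Gamma$ is regular.

A \emph{polymorphism} of a family of relations on a set is an operation $w$
on that set which, applied coordinatewise, preserves each relation.
\emph{Throughout, polymorphisms are required to be idempotent}, that is,
$w(x,\dots,x)=x$.

\begin{definition}\label{d:ops}
An idempotent operation $w$ of arity $k$ is a \emph{Taylor operation} if for
each $j\le k$ it satisfies an identity $w(u_1,\dots,u_k)=w(v_1,\dots,v_k)$
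in the two variables $x,y$ with $u_j=x$ and $v_j=y$. Ternary operations
$p,q_1,\dots,q_k$ are \emph{Gumm operations} if they satisfy
\begin{gather*}
p(x,y,y)=x,\qquad p(x,x,y)=q_1(x,x,y),\qquad q_k(x,y,z)=z,\\
\begin{aligned}
q_j(x,y,x)&=x&&\text{for all }j,\\
q_j(x,y,y)&=q_{j+1}(x,y,y)&&\text{for odd }j<k,\\
q_j(x,x,y)&=q_{j+1}(x,x,y)&&\text{for even }j<k.
\end{aligned}
\end{gather*}
\end{definition}

A Mal'tsev operation such as $x-y+z$ gives Gumm operations, and so does a
majority operation. Gumm operations always generate a Taylor operation. A
nontrivial semilattice operation is Taylor but generates no Gumm operations.

\begin{definition}
Let $\Gamma$ be a group of agents of an ISRL. For $Q\subseteq G$, let
$\mathcal R_Q$ consist of the restrictions to $Q$ of $T$ and of the
relations $\sim_i$ with $i\in\Gamma$. The group is \emph{Taylor} if
$\mathcal R_{\Reach}$ has a Taylor polymorphism. It is \emph{modular} if
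$\mathcal R_Q$ has Gumm polymorphisms for some $Q$ with
$\Reach\subseteq Q\subseteq G$.
\end{definition}

The second condition asks for stronger operations, but does not ask them to
preserve $\Reach$. Both conditions are decidable. For the first, Taylor
operations of a fixed arity suffice~\cite{Sig10}. For the second, one lists
the ternary polymorphisms of each $\mathcal R_Q$ and searches for a chain as
in Definition~\ref{d:ops}, which takes elementary time.

\begin{theorem}\label{t:regular}
If a group $\Gamma$ of an ISRL is Taylor or modular, then the relation
$\sim_\Gamma$ on traces is regular. An automaton for it can be computed from
the ISRL and $\Gamma$ in elementary time.
\end{theorem}

The proof is in Appendix~\ref{a:regular}. In the Taylor case, the traces of
length $n$ form an algebra and $\sim_\Gamma$ is a join of congruences. An
automaton cannot guess a long chain linking two traces. We show that it can
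guess a certificate that no chain exists, consisting of just two words of
length $n$. In the modular case we apply this to chains that keep the first
configuration fixed, and show that boundedly many other steps suffice.

\section{The model checking problem}

\begin{definition}
The \emph{model checking problem} takes a system, an interval $I$ of that
system and a formula $\varphi$, and asks whether $I$ satisfies $\varphi$.
\end{definition}

The class \Tower{} consists of the problems solvable in time bounded by a
tower of exponentials of elementary height. Completeness refers to
elementary reductions~\cite{Sch16}. The exponential cost of writing out a
$\Delta$-system as an ISRL is therefore immaterial.

\begin{theorem}\label{t:upper}
Model checking ISRL against full \ehs{} is in \Tower{} on the instances in
which every group $\Gamma$ such that $C_\Gamma$ occurs in the formula is
Taylor or modular.
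\end{theorem}

Given Theorem~\ref{t:regular}, this is an automata construction by induction
on the formula (Appendix~\ref{a:upper}). Our main theorem says that, at the
level of constraint languages, the two conditions are also necessary.

\begin{theorem}\label{t:main}
Let $\Delta$ be a constraint language, and let
$\mathcal H\subseteq\mathbb{HS}$ with $\mathcal H\not\subseteq\{B,D,E\}$.
\begin{enumerate}
\item Model checking $\Delta$-systems against the $\mathcal H$ fragment is
\Tower{}-complete if $\Delta$ has Gumm polymorphisms, and undecidable
otherwise.
\item Model checking idling $\Delta$-systems against the $\mathcal H$
fragment is \Tower{}-complete if $\Delta$ has a Taylor polymorphism, and
undecidable otherwise.
\end{enumerate}
All lower bounds hold with two agents besides the environment.
Undecidability holds for a system that is fixed up to its labelling. If
$\bar B\in\mathcal H$, the undecidable problems are many-one equivalent to
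true first-order arithmetic.
\end{theorem}

The proof is in Appendix~\ref{a:main}. Without Gumm polymorphisms, $\Delta$
defines a switch that turns a copying constraint on and off. We drive the
switch by a hidden clock of period two. The agents do not know the phase at
which an interval starts, and along a chain of their uncertainties the data
in one register slides past the data in another. Common knowledge can then
compare distant parts of an interval.

This also explains why there are two boundaries. The reachable
configurations of such a clock need not be closed under polymorphisms,
whereas those of an idling system always are.

\begin{corollary}
Let $\Omega=\{0,1\}$. Model checking $\Delta$-systems against \ehs{} is
decidable if and only if $\Delta$ is preserved by one of majority,
$x\oplus y\oplus z$, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$. For idling
$\Delta$-systems it is decidable if and only if $\Delta$ is Horn, dual Horn,
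bijunctive or affine.
\end{corollary}

\begin{proof}
Each of the four operations generates Gumm operations. For $x\wedge(y\vee z)$,
take $p=x$ and let $q_1,\dots,q_4$ be $x\wedge(y\vee z)$, $x\wedge z$,
$z\wedge(x\vee y)$ and $z$; the last case is dual. By Post's
classification~\cite{Pos41}, the idempotent Boolean clones that contain none
of the four are those of conjunctions, of disjunctions and of projections.
In these clones the other Gumm identities force $p$ and every $q_j$ to be
the first projection, contrary to $q_k=z$. The first two clones contain a
Taylor operation and the third does not. Hence $\Delta$ has a Taylor
polymorphism exactly when it is preserved by $\wedge$, $\vee$, majority or
$x\oplus y\oplus z$. These are the four classes named.\qed
\end{proof}

\section{Conclusions and Future Work}

For every constraint language and every set of temporal modalities, it is
now known whether model checking with common knowledge is decidable.
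Theorem~\ref{t:main} covers all sets except the subsets of $\{B,D,E\}$, and
those are decidable on all systems~\cite[Theorem~2]{LM15}.

Three questions remain. First, our classification concerns classes of
systems. An individual system can have a regular common knowledge relation
for other reasons, for example because one member of the group observes less
than all the others, and we do not characterise such systems. Second, we
have not determined the exact complexity at a fixed modal depth. Third, our
lower bounds use regular labellings, and the boundaries might be different
if labels could depend only on the endpoints of an interval.

\appendix

\section{Proof of Theorem~\ref{t:regular}}\label{a:regular}

A \emph{polynomial} of an algebra is a term operation with some arguments
fixed. Polynomials preserve congruences. The join of congruences is the
transitive closure of their union, and $\Cg(\cdots)$ denotes the congruence
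generated by the listed pairs. Here and in Appendix~\ref{a:main} we use the
following published results.

\begin{description}
\item[(F1)] A nonempty relation on $\Omega$ is pp-definable over $\Delta$,
with constants, if and only if all idempotent polymorphisms of $\Delta$
preserve it~\cite{Gei68,BKKR69}.

\item[(F2)] An idempotent algebra has no Taylor term operation if and only
if its variety contains a two-element algebra whose operations are all
projections~\cite{Tay77}. Projections cannot satisfy the Gumm identities on
two elements, so Gumm operations generate a Taylor operation.

\item[(F3)] An algebra has Gumm term operations if and only if its variety
is congruence modular, that is, all its members have modular congruence
lattices~\cite{Gum81}.

\item[(F4)] In the free algebra of a variety on $x_1,\dots,x_4$, put
\[
\mu=\Cg((x_1,x_4),(x_2,x_3)),\qquad\nu=\Cg((x_1,x_2),(x_3,x_4)).
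\]
The variety is congruence modular if and only if
$(x_1,x_4)\in\Cg((x_2,x_3))\vee(\mu\wedge\nu)$~\cite{Day69}.

\item[(F5)] Let $P$ be a finite algebra with a Taylor term operation. Let
$\eta^*$ cover $\eta$ in its congruence lattice, and let
$(x,y)\in\eta^*\setminus\eta$. Then there are unary polynomials $e,f$ and a
set $U$ such that $e\circ e=e$, $e(P)=f(P)=U$, $(f(x),f(y))\notin\eta$, and
the set $Y=U\cap(f(x)/\eta^*)$ has one of two properties:
\begin{itemize}
\item[(a)] $Y$ is the union of two classes of $\eta|_U$, one of which is a
singleton;
\item[(b)] some ternary polynomial $d$ satisfies $d(U^3)\subseteq U$ and
$d(u,u,v)=v=d(v,u,u)$ for all $u,v\in Y$.
\end{itemize}
\end{description}

Fact (F5) collects results of~\cite{HM88}. The set $U$ is an
$\langle\eta,\eta^*\rangle$-minimal set, and $e,f$ come from Theorems~2.8
and~2.11. A Taylor term excludes type~1 (Lemma~9.4 and Theorem~9.6).
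Types~3, 4 and~5 give (a) by Lemmas~4.15 and~4.17, and type~2 gives (b) by
Lemma~4.20.

We first show that elements in different classes of a join can be separated
by a set with a short description.

\begin{lemma}\label{l:sep}
Let $P$ be a finite algebra with a Taylor term operation and congruences
$\theta_1,\dots,\theta_m$. Put $\alpha=\bigvee_i\theta_i$ and
$\rho=\theta_1\circ\dots\circ\theta_m$. If $(x,y)\notin\alpha$, then there
are a unary polynomial $f$ and an element $a$ such that
$Z=\{z\in P: a\mathrel\rho f(z)\}$ is a union of $\alpha$-classes and
contains exactly one of $x,y$.
\end{lemma}

\begin{proof}
Let $\eta\supseteq\alpha$ be a congruence that is maximal subject to
$(x,y)\notin\eta$. Every larger congruence contains $(x,y)$, so
$\eta^*=\eta\vee\Cg((x,y))$ covers $\eta$. Take $e,f,U,Y$ from (F5). The
elements $f(x)$ and $f(y)$ lie in $Y$, in different $\eta$-classes. In
case~(a), let $a$ be one of them whose $\eta|_U$-class is a singleton. In
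case~(b), let $a=f(x)$. Put $W=U\cap(a/\alpha)$, so that $W\subseteq Y$.

We claim that $a\mathrel\rho u$ for all $u\in W$. In case~(a) we have
$W=\{a\}$, and $\rho$ is reflexive. In case~(b), the set $W$ is closed under
$d$, because $d$ preserves $\alpha$ and $d(a,a,a)=a$. So $d$ is a Mal'tsev
operation on $W$ that preserves each $\theta_i|_W$. These equivalences
therefore permute, and their join is their composition. Now any $u\in W$ is
linked to $a$ by a chain of $\theta_i$-steps in $P$. Applying $e$ gives such
a chain in $U$ with the same ends. Its members are $\alpha$-related to $a$,
so it lies in $W$. The claim follows.

Since $\rho\subseteq\alpha$ and $f(P)=U$, the claim gives
$Z=f^{-1}(a/\alpha)$. This is a union of $\alpha$-classes because $f$
preserves $\alpha$. It contains exactly one of $x,y$ because
$a\in\{f(x),f(y)\}$ and $(f(x),f(y))\notin\alpha$.\qed
\end{proof}

In an algebra of words, a polynomial can itself be written as a word. An
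automaton can therefore guess the separating set.

\begin{lemma}\label{l:join}
Let $w$ be a Taylor operation on a finite set $Q$. Let $P\subseteq Q^+$ be a
regular language such that each $P_n=P\cap Q^n$ is closed under $w$, applied
letter by letter. Let $\theta_1,\dots,\theta_m$ be regular relations on $P$
that restrict to congruences of each nonempty $(P_n,w)$. Then the transitive
closure $\alpha$ of $\bigcup_i\theta_i$ is regular. An automaton for $\alpha$
is computable in elementary time from automata for $P$ and the $\theta_i$,
without knowledge of $w$.
\end{lemma}

\begin{proof}
Let $\rho=\theta_1\circ\dots\circ\theta_m$. For a word
$\mathbf f=f_1\dots f_n$ over the finite alphabet $Q^Q$ and for $a\in P_n$,
put
\[
Z(\mathbf f,a)=\{z_1\dots z_n\in P_n:\ a\mathrel\rho f_1(z_1)\dots f_n(z_n)\}.
\]
Call $(\mathbf f,a)$ \emph{closed} if $Z(\mathbf f,a)$ is a union of
$\theta_i$-classes for each $i$. We claim that, for $x,y\in P_n$,
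\[
x\mathrel\alpha y\iff\text{for every closed }(\mathbf f,a):\quad
x\in Z(\mathbf f,a)\leftrightarrow y\in Z(\mathbf f,a).
\]
The implication from left to right is immediate. For the converse, the
operation of $P_n$ acts letter by letter, so each unary polynomial of $P_n$
has the form $z_1\dots z_n\mapsto f_1(z_1)\dots f_n(z_n)$. If
$(x,y)\notin\alpha$, Lemma~\ref{l:sep} thus gives a closed pair that
separates $x$ from $y$.

The right-hand side is a first-order formula over regular relations, and its
quantifiers range over words of the same length as $x$. The formula does not
depend on $n$ or $w$. Regular relations are effectively closed under Boolean
operations and projection. The number of quantifier alternations is a
constant, so the construction takes elementary time.\qed
\end{proof}

The modular case needs one more lemma.

\begin{lemma}\label{l:gumm}
Let $P$ be an algebra with Gumm term operations and congruences
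$\theta_1,\dots,\theta_m,\pi$, where $\pi$ has at most $h$ classes. Put
$\alpha=\bigvee_i\theta_i$ and $\beta=\bigvee_i(\theta_i\wedge\pi)$. Then
each $\alpha$-class contains at most $2h^{m+1}$ classes of $\beta$.
\end{lemma}

\begin{proof}
Note that $\beta\subseteq\alpha\wedge\pi$. Fix $a\in P$. Let
$\rho=\theta_1\circ\dots\circ\theta_m$, and let $W$ be the set of all $b$
with $a\mathrel\rho b$ or $a\mathrel{\rho^{-1}}b$. Put $f(z)=p(a,a,z)$.

\smallskip\noindent\textbf{Step 1.} \emph{$W$ meets at most $2h^m$ classes
of $\beta$.} By (F3) and the modular law,
$(\theta_i\vee\beta)\wedge\pi=(\theta_i\wedge\pi)\vee\beta=\beta$. So each
class of $\theta_i\vee\beta$ contains at most $h$ classes of $\beta$. Hence
a $\theta_i$-step from a given $\beta$-class can reach at most $h$ classes of
$\beta$. Apply this $m$ times for $\rho$, and likewise for $\rho^{-1}$.

\smallskip\noindent\textbf{Step 2.} \emph{If $(a,c)\in\alpha\wedge\pi$, then
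$f^l(c)\mathrel\beta c$ for all $l$.} For all $b$ and $j$ we have
$q_j(a,b,c)\mathrel\pi q_j(a,b,a)=a$. So if $b\mathrel{\theta_i}b'$, then
$q_j(a,b,c)$ and $q_j(a,b',c)$ are related by $\theta_i\wedge\pi$. Moving $b$
along a chain from $a$ to $c$ gives $q_j(a,a,c)\mathrel\beta q_j(a,c,c)$. By
the Gumm identities, all the elements $q_j(a,a,c)$ then lie in one
$\beta$-class. The first of them is $f(c)$ and the last is $c$. As
$\beta\subseteq\alpha\wedge\pi$, the argument applies again to $f(c)$, and
so on.

\smallskip\noindent\textbf{Step 3.} \emph{If $a\mathrel\alpha c$, then
$f^l(c)\in W$ for some $l$.} Suppose first that $b\in W$ and
$b\mathrel{\theta_i}b'$. We show that $f(b')\in W$. By symmetry, assume
$a=a_0\mathrel{\theta_1}a_1\mathrel{\theta_2}\cdots\mathrel{\theta_m}a_m=b$.
Put $u_j=p(a,a_j,b)$ for $j\ge i$ and $u_j=p(a,a_j,b')$ for $j<i$. Then
$u_m=a$, $u_0=f(b')$, and $u_j\mathrel{\theta_j}u_{j-1}$ for $1\le j\le m$.
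So $a\mathrel{\rho^{-1}}f(b')$, as required.

Now take a chain $a=c_0,\dots,c_l=c$ of $\theta_i$-steps. We have $c_0\in W$.
If $f^t(c_t)\in W$, then the previous paragraph, with $b=f^t(c_t)$ and
$b'=f^t(c_{t+1})$, gives $f^{t+1}(c_{t+1})\in W$.

\smallskip
By Steps~2 and~3, every $\beta$-class inside $a/(\alpha\wedge\pi)$ meets $W$.
By Step~1 there are at most $2h^m$ of them. Finally, an $\alpha$-class
contains at most $h$ classes of $\alpha\wedge\pi$.\qed
\end{proof}

We can now prove Theorem~\ref{t:regular}. First test whether $\Gamma$ is
modular, as described in Section~\ref{s:reg}. If it is not, then it is
Taylor, and the result is Lemma~\ref{l:join} with $Q=\Reach$ and with $P$ the
set of traces.

Otherwise the test finds a set $Q\supseteq\Reach$ with Gumm polymorphisms.
Let $P$ be the set of nonempty $T$-paths inside $Q$. Let
$\theta_1,\dots,\theta_m$, with $m=|\Gamma|$, be the letterwise relations
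$\sim_i$ on $P$ for $i\in\Gamma$. Let $\pi$ relate paths with the same length
and the same first letter. Each nonempty $P_n$ is an algebra with Gumm
operations, on which all these relations are congruences. By (F2) and
Lemma~\ref{l:join}, the transitive closure $\beta$ of
$\bigcup_i(\theta_i\cap\pi)$ is regular, with an automaton computable in
elementary time.

The traces are the members of $P$ whose first letter is in $\Reach$. A chain
of $(\theta_i\cap\pi)$-steps that starts at a trace therefore consists of
traces. So each $\sim_\Gamma$-class is a union of $\beta$-classes. It lies
inside one class of $\bigvee_i\theta_i$, and by Lemma~\ref{l:gumm} it
contains at most $M=2|Q|^{m+1}$ classes of $\beta$.

Let $\theta$ be the restriction of $\bigcup_i\theta_i$ to traces. The
$\beta$-classes within one $\sim_\Gamma$-class form a connected graph under
$\theta$, and $\theta$ is reflexive on traces. Hence
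\[
{\sim_\Gamma}=(\beta\circ\theta\circ\beta)^M.
\]
A product construction gives a nondeterministic automaton for this relation
in elementary time.\qed

\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}

Encode the interval $[s,t]$ as the word $t$ in which the last letter of the
prefix $s$ and all later letters are marked. The codes form a regular
language. The trace of an interval is the image of its code under the
homomorphism that erases the unmarked letters and removes the marks. For each
subformula, we construct an automaton for the codes of the intervals that
satisfy it.

Atoms and Boolean connectives are immediate. Each $R_X$ is a Boolean
combination of equality, prefix and child conditions on the four endpoints.
So it is recognised by an automaton that reads the two codes in parallel from
the left, with the shorter one padded. An automaton for $\dia X\psi$ is then
obtained by product and projection.

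For $\hat K_i\psi$ and $\hat C_\Gamma\psi$, take the traces of the codes that
satisfy $\psi$, then their image under $\sim_i$ or $\sim_\Gamma$, and then
all codes whose trace is in that image. Each step preserves regularity,
because $\sim_i$ is regular by definition and $\sim_\Gamma$ is regular by
Theorem~\ref{t:regular}.

The automata for the atoms and the relations have elementary size, and each
connective costs a bounded number of exponentials. The total time is thus
bounded by a tower of exponentials of height $O(|\varphi|)$ in the input
size. It remains to run the final automaton on the code of the given
interval.\qed

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

\subsection{Membership in \Tower{}}

A polymorphism of $\Delta$ acts on $\Omega^V$ variable by variable. It then
preserves $T$ and every $\sim_i$, since these relations are pp-definable. If
$\Delta$ has Gumm polymorphisms, every group is therefore modular, with
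$Q=\Omega^V$.

The set of configurations reachable in exactly $k$ steps is pp-definable. In
an idling system these sets increase with $k$, so one of them equals
$\Reach$. Hence $\Reach$ is closed under polymorphisms, and if $\Delta$ has a
Taylor polymorphism then every group is Taylor. In both cases
Theorem~\ref{t:upper} applies.

\subsection{Hardness for \Tower{}}

It is \Tower{}-hard to decide whether a monadic second-order sentence $\psi$
holds in some nonempty finite linear order, as this subsumes inequivalence of
star-free expressions~\cite{Sto74,Sch16}. We may assume that $\psi$ has only
set variables $X_1,\dots,X_r$, with atoms for inclusion and for successor on
singletons. We may also assume that $\psi$ has no model of size less than
five, since such models can be found by exhaustive search.

Take variables $u_1,\dots,u_r$ observed by agent~1 and $v_1,\dots,v_r$
observed by agent~2, and let $\tau$ be true. This is an idling
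$\Delta$-system for every $\Delta$, and every nonempty word over $\Omega^V$
is a trace. Fix $\omega\in\Omega$. A trace gives two valuations: the first
interprets $X_j$ as the set of positions where $u_j=\omega$, and the second
uses $v_j$ instead.

For each subformula $\xi$ and each $i\in\{1,2\}$, we define a formula $\xi^i$
stating that the $i$th valuation satisfies $\xi$. Atoms are regular
properties and become propositions. Boolean connectives are kept. Let the
proposition $\mathit{eq}_j$ say that the two valuations agree except possibly
on $X_j$, and put
\[
(\exists X_j\,\xi)^i=\hat K_i(\mathit{eq}_j\wedge\xi^{3-i}).
\]
This is correct because $\sim_i$ fixes the length and the $i$th valuation,
and leaves the other valuation free.

Let $X\in\mathcal H\setminus\{B,D,E\}$. For every $n\ge5$, the branch
$g_0g_0\cdots$ has intervals $J\,R_X\,J'$ of lengths $3$ and $n$. So an
interval with trace $g_0g_0g_0$ satisfies $\hat K_1\dia X\hat K_1\psi^2$ if
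and only if $\psi$ has a model. The reduction takes elementary time.

\subsection{A system that shifts a word}

We treat the two undecidability claims together. In \emph{Case~1}, $\Delta$
has no Gumm polymorphisms. In \emph{Case~2}, it has no Taylor polymorphism,
and our system must be idling.

Consider the algebra on $\Omega$ whose operations are all the polymorphisms
of $\Delta$. Let $F\subseteq\Omega^{\Omega\times\Omega}$ be the set of binary
polymorphisms. This is the free algebra on two generators in the variety of
that algebra. The generators are the two projections, which we call $0$ and
$1$. An element of $F$ is stored in a \emph{register}, that is, a block of
$|\Omega|^2$ variables. By (F1), every subalgebra of a finite power of $F$ is
pp-definable as a relation between registers.

\begin{lemma}\label{l:switch}
There are an equivalence $\equiv$ on $F$ with $0\not\equiv1$ and a
pp-definable relation $S\subseteq F^3$ such that, for all $q,u,v\in F$,
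\[
S(q,u,u),\qquad S(0,u,v),\qquad S(1,u,v)\iff u\equiv v.
\]
In Case~2, moreover, $\equiv$ has two classes, $S$ is $\equiv$-invariant, and
every nonempty $\equiv$-invariant relation on $F$ is pp-definable.
\end{lemma}

\begin{proof}
In Case~2, (F2) gives a two-element algebra of projections in the variety.
Map $F$ onto it, sending $0$ and $1$ to different elements, and let $\equiv$
be the kernel. Projections preserve every relation, so every nonempty
$\equiv$-invariant relation is a subalgebra of a power of $F$. Let $S(q,u,v)$
hold if $q\equiv0$ or $u\equiv v$.

In Case~1, let $h$ be the homomorphism from the free algebra on
$x_1,\dots,x_4$ to $F\times F$ given by
\[
x_1\mapsto(1,0),\quad x_2\mapsto(0,0),\quad
x_3\mapsto(0,1),\quad x_4\mapsto(1,1).
\]
Its kernel is $\mu\wedge\nu$, in the notation of (F4). It is onto: for binary
terms $s,t$, idempotence gives
\[
h\bigl(s(t(x_2,x_3),t(x_1,x_4))\bigr)=(s(0,1),t(0,1)).
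\]
Let $\gamma$ be the least congruence of $F\times F$ that relates $(0,0)$ and
$(0,1)$. Then $h^{-1}(\gamma)=\Cg((x_2,x_3))\vee(\mu\wedge\nu)$. By (F3) and
(F4), $\gamma$ does not relate $(1,0)$ and $(1,1)$.

Let $S(q,u,v)$ hold if $(q,u)\mathrel\gamma(q,v)$. This is a subalgebra of
$F^3$, and each $S(q,\cdot,\cdot)$ is an equivalence. Let $\equiv$ be
$S(1,\cdot,\cdot)$, so that $0\not\equiv1$. By idempotence,
$\{v:S(0,0,v)\}$ is a subalgebra of $F$. It contains both generators, so
$S(0,\cdot,\cdot)$ is the full relation.\qed
\end{proof}

Our system has registers $a,b,c,e,z,\bar z$. Agent~1 observes $a,c,e$, and
agent~2 observes $b,c,e$. Put $\Gamma=\{1,2\}$. In the initial configuration
$g_0$ we have $a=b=c=\bar z=0$ and $e=z=1$. The formula $\tau$ says that all
primed registers are in $F$ and that
\[
S(z,a,b')\wedge S(z,b,a')\wedge S(e',a',b')\wedge\mathit{clock},
\]
where
\[
\mathit{clock}=
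\begin{cases}
z'=\bar z\ \wedge\ \bar z'=z&\text{in Case 1},\\
z'\not\equiv z\ \vee\ (e\equiv1\wedge e'\equiv1)&\text{in Case 2}.
\end{cases}
\]
By Lemma~\ref{l:switch} this is a $\Delta$-system, and in Case~2 it is
idling. Let $g_1$ be $g_0$ with the values of $z$ and $\bar z$ exchanged.
Then $T(g_0,g_1)$ and $T(g_1,g_0)$.

Call a configuration \emph{active} if $z\equiv1$. In a reachable
configuration, $S(z,\cdot,\cdot)$ is $\equiv$ if the configuration is active,
and is the full relation otherwise. Every reachable configuration satisfies
$S(e,a,b)$.

Positions in words are numbered from $0$. A trace is \emph{framed} if it has
length at least three, $e=1$ and $a\equiv0$ at its two ends, and $e=0$
elsewhere. In a framed trace, $b\equiv0$ at both ends as well, and active and
inactive positions alternate.

For a framed trace $x$, let $\mathsf a_x(t)$ and $\mathsf b_x(t)$ be the
$\equiv$-classes of $a$ and $b$ at position $t$. Extend both functions to
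$\mathbb Z$ by the class of $0$. Call $x$ \emph{sparse} if $\mathsf a_x(t)$
is the class of $0$ for all odd $t$. For $j\in\{0,1\}$, let $\sigma_j$ be the
involution of $\mathbb Z$ that exchanges $t$ and $t+1$ whenever $t-j$ is
even.

A word over $\{0,1\}$ is \emph{padded} if its length is even and at least
four, and it begins and ends with $00$. We read its letters at all other
integers as $0$. For padded words $u,v$ of the same length and $j\in\{0,1\}$,
let $\can(u,v,j)$ be the following sequence of configurations of that length.
At position $t$ it has
\[
c=u_t,\quad a=v_t,\quad b=v_{\sigma_j(t)},\quad
(z,\bar z)=\begin{cases}(1,0)&\text{if $t-j$ is even},\\
(0,1)&\text{otherwise},\end{cases}
\]
and it has $e=1$ at the two ends and $e=0$ elsewhere. This sequence starts in
$g_j$, has $a=b=0$ at both ends, and satisfies $\tau$ at every step. So it is
a framed trace.

\begin{lemma}\label{l:shift}
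\begin{enumerate}
\item Let $x$ be framed and sparse, and let $x\sim_\Gamma y$. Then $y$ is
framed and sparse, has the same values of $c$ as $x$, and $\mathsf a_y$ is a
translate of $\mathsf a_x$.
\item Let $u,v,v'$ be padded words of equal length, with $v_t=0$ for odd $t$
and $v'_t=v_{t-2}$ for all $t\in\mathbb Z$. Then
$\can(u,v,0)\sim_\Gamma\can(u,v',0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $x$ be any framed trace, with active positions of parity $j$. We claim
that $\mathsf b_x=\mathsf a_x\circ\sigma_j$. Consider a pair $\{t,t+1\}$
exchanged by $\sigma_j$. If both are positions of $x$, the claim at $t$ and
$t+1$ follows from $\tau$. Otherwise each of them is an end of $x$ or lies
outside $x$, and all four values are the class of $0$.

It suffices to treat one step $x\sim_i y$. Both agents observe $c$ and $e$.
Each observes one of $a,b$, and $a\equiv b$ wherever $e=1$. So $y$ is framed
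and has the same values of $c$. If $i=1$, then $\mathsf a_y=\mathsf a_x$. If
$i=2$, then $\mathsf b_y=\mathsf b_x$, so
$\mathsf a_y=\mathsf a_x\circ\sigma_j\circ\sigma_{j'}$, where $j'$ is the
parity of the active positions of $y$. The map $\sigma_j\circ\sigma_{j'}$
preserves parity and translates the even integers by $0$, $2$ or $-2$. Since
$x$ is sparse, so is $y$, and $\mathsf a_y$ is a translate of $\mathsf a_x$.

2. Both $v_{\sigma_0(t)}$ and $v'_{\sigma_1(t)}$ equal $v_{t-1}$ for odd $t$,
and $0$ for even $t$. Hence
$\can(u,v,0)\sim_2\can(u,v',1)\sim_1\can(u,v',0)$.\qed
\end{proof}

\subsection{Encoding computations}

Let $\mathcal M$ be a one-tape Turing machine with $d\ge0$ numerical inputs.
Write its instantaneous descriptions as words over an alphabet $\Lambda$, in
which the scanned cell also carries the state. Let $\vdash$ be the step
relation between descriptions of equal length; it is regular. For $j\le d$,
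put
\[
\inp(n_1,\dots,n_j)={\triangleright}\,\mathtt I^{n_1}{\bullet}\cdots
\mathtt I^{n_j}{\bullet},
\]
where $\triangleright$ is the left end marker scanned in the initial state.
Let $\In_j$ be the regular set of these words. The machine accepts
$\mathbf n=(n_1,\dots,n_d)$ if and only if, for some $s$, an accepting
description is reachable by $\vdash$ from $\inp(\mathbf n){\sqcup}^s$. Here
$\sqcup$ is the blank.

Add new letters $\#$ and $\square$. Choose an even $\ell\ge2$ and an
injective code $\kappa:\Lambda\cup\{\#,\square\}\to\{0,1\}^\ell$ such that
$\kappa(\square)=0^\ell$, and every other code word begins with $1$ and has
$0$ at all odd positions. A trace \emph{spells} $(u,v)$ if its values of $c$
form the word $\kappa(u)$ and its values of $a$ form the word $\kappa(v)$.
Define two propositions.

\begin{itemize}
\item $p$ holds on the framed traces that spell $(u,u)$ for some $u$ in
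\[
\mathcal U=\square\,\In_d\,{\sqcup}^*\,\#\,(\Lambda^+\#)^*\,\square^+.
\]
\item $q$ holds on the traces that spell a pair of the form
\[
u=\square\,w_0\#w_1\#\cdots w_r\#\,\square^s,\qquad
v=\square^{|w_0|+2}\,w'_0\#\cdots w'_{r-1}\#\,v'',
\]
where $r\ge0$, all $w_i,w'_i$ are in $\Lambda^+$, $w'_i\vdash w_{i+1}$ for
$i<r$, $w_r$ is accepting, and $v''$ is any word of length $s$.
\end{itemize}

In the second pair, $w'_i$ occupies the same positions as $w_{i+1}$. So both
conditions are regular, and expressions for them can be computed from
$\mathcal M$. Put
\[
\chi=p\wedge\hat C_\Gamma\,q.
\]
The truth of $\chi$ depends only on the trace. It is also invariant under
$\sim_1$, because $p$ depends only on the registers $a,c,e$.

\begin{lemma}\label{l:tm}
\begin{enumerate}
\item If a trace satisfies $\chi$ and spells $(u,u)$, where $u$ begins with
$\square\,\inp(\mathbf n)$, then $\mathcal M$ accepts $\mathbf n$.
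\item If $\mathcal M$ accepts $\mathbf n$, then
$\can(\kappa(u),\kappa(u),0)$ satisfies $\chi$ for some $u\in\mathcal U$ that
begins with $\square\,\inp(\mathbf n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The trace is framed and sparse, and is $\sim_\Gamma$-related to a trace
$y$ that satisfies $q$. By Lemma~\ref{l:shift} and $0\not\equiv1$, the trace
$y$ spells $(u,v)$ with the same $u$, and $\kappa(v)$ is a translate of
$\kappa(u)$ when both are extended by zeros. In both words the first $1$ is
at a multiple of $\ell$. So $v$ is a translate of $u$ when both are extended
by $\square$. In the notation of the definition of $q$, this forces
$w'_i=w_i$ for all $i<r$. Thus $w_0\vdash\dots\vdash w_r$ is an accepting
computation, and $w_0\in\inp(\mathbf n){\sqcup}^*$.

2. Take an accepting computation $w_0\vdash\dots\vdash w_r$ with
$w_0\in\inp(\mathbf n){\sqcup}^*$. Put $w=w_0\#\cdots w_r\#$,
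$u=\square\,w\,\square^{|w_0|+2}$ and $v=\square^{|w_0|+2}\,w\,\square$. The
word $\kappa(v)$ arises from $\kappa(u)$ by $\ell(|w_0|+1)/2$ shifts by two
positions, and all the intermediate words are padded. By
Lemma~\ref{l:shift},
$\can(\kappa(u),\kappa(u),0)\sim_\Gamma\can(\kappa(u),\kappa(v),0)$. The
first trace satisfies $p$ and the second satisfies $q$.\qed
\end{proof}

\subsection{Undecidability}

Take $d=0$. By Lemma~\ref{l:tm}, if $\mathcal M$ does not accept then no
interval satisfies $\chi$. If it accepts, then a trace
$x=\can(\kappa(u),\kappa(u),0)$ satisfies $\chi$. This trace starts in $g_0$.
So $[s_0,s_0]$ satisfies $\dia A\chi$ if and only if $\mathcal M$ accepts,
which settles the case $A\in\mathcal H$.

Now let $X$ be any member of $\mathcal H\setminus\{B,D,E\}$. The trace $x$
ends in $g_1$, so $g_0g_1\,x\,g_0g_1$ is a path from $g_0$. Its first four
and last four configurations do not depend on $\mathcal M$. Let $J'$ be the
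interval occupied by $x$ on this path. There is an interval $J$ with
$J\,R_X\,J'$ that lies within the first four or the last four positions:
\begin{itemize}
\item for $X=L$, $N$, $A$, $\bar B$, $\bar D$, take the point at position
$0$, $1$, $2$, $2$, $3$, respectively;
\item for $X=O$, take positions $1$ to $3$;
\item for $X=\bar L$, $\bar N$, $\bar A$, $\bar E$, $\bar O$, take the mirror
images, at the other end of the path, of the choices for $L$, $N$, $A$,
$\bar B$, $O$.
\end{itemize}
The trace of $J$ depends only on $X$. Fix an interval $I_X$ with that trace,
so that $I_X\sim_1J$. Then $I_X$ satisfies $\hat K_1\dia X\chi$ if and only
if $\mathcal M$ accepts. Only the labelling depends on $\mathcal M$.

\subsection{Equivalence with true arithmetic}

Intervals are finite objects, and all the relations in the semantics are
decidable, uniformly in the system. For $\sim_\Gamma$ this holds because
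there are finitely many traces of each length. The standard translation of
modal logic therefore reduces model checking to true arithmetic.

Conversely, let $\mathsf Q_1n_1\dots\mathsf Q_dn_d\,\psi(\mathbf n)$ be a
prenex sentence of arithmetic with $d\ge1$. Let $\mathcal M$ accept exactly
the tuples that satisfy the quantifier-free formula $\psi$. For
$1\le j\le d$, let the proposition $p_j$ hold on the traces that spell
$(u,u)$ for some $u\in\square\,\In_j$ and have $e=0$ at all positions after
the first. Put $\Phi_d=\dia{\bar B}\chi$ and
\[
\Phi_{j-1}=\begin{cases}
\dia{\bar B}(p_j\wedge\Phi_j)&\text{if }\mathsf Q_j=\exists,\\
[\bar B](p_j\to\Phi_j)&\text{if }\mathsf Q_j=\forall.
\end{cases}
\]

A \emph{stage} for $(n_1,\dots,n_j)$ is an interval that starts at $s_0$,
satisfies $p_j$, and spells $(u,u)$ with $u=\square\,\inp(n_1,\dots,n_j)$.
The stage for the empty tuple is $[s_0,s_0]$. For $j<d$, every extension of a
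stage for $(n_1,\dots,n_j)$ that satisfies $p_{j+1}$ is a stage for some
$(n_1,\dots,n_j,n_{j+1})$.

Every value of $n_{j+1}$ arises in this way. To see this, put
$u'=\square\,\inp(n_1,\dots,n_{j+1})$, and let $y$ be the prefix of length
$|\kappa(u')|$ of $\can(\kappa(u'\square),\kappa(u'\square),0)$. If $j=0$,
then $y$ is the trace of the required extension. If $j>0$, the trace $x$ of
the stage has even length, and its active positions are the even ones. Its
last configuration is thus inactive and puts no condition on the next values
of $a$ and $b$. So $x$ can be continued by the positions of $y$ from $|x|$
onwards, and this gives the required extension.

Next, a stage for $\mathbf n=(n_1,\dots,n_d)$ satisfies $\Phi_d$ if and only
if $\psi(\mathbf n)$ holds. One direction is Lemma~\ref{l:tm}(1). For the
other, continue the stage as above by the remaining positions of the trace
from Lemma~\ref{l:tm}(2). The result agrees with that trace on $a,c,e$, so it
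satisfies $\chi$.

By downward induction on $j$, a stage for $(n_1,\dots,n_j)$ satisfies
$\Phi_j$ if and only if
$\mathsf Q_{j+1}n_{j+1}\dots\mathsf Q_dn_d\,\psi(\mathbf n)$ holds. In
particular, $[s_0,s_0]$ satisfies $\Phi_0$ if and only if the sentence is
true. The only temporal modality in $\Phi_0$ is $\bar B$. This completes the
proof of Theorem~\ref{t:main}.\qed

\end{document}
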